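\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[text={440pt,575pt},centering]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CM}{\operatorname{CM}}
\newcommand{\mHR}{m^{\mathrm{HR}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
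\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\begin{document}

\title[The H\"usler--Reiss modularity criterion via a change of sign]
{The modularity criterion for H\"usler--Reiss distributions via a change of sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Devriendt, Echave-Sustaeta Rodr\'iguez
and R\"ottger: the set function $\mHR$ of a H\"usler--Reiss distribution is
supermodular, with equality exactly under extremal conditional independence.
We observe that, up to terms that cancel, $\mHR$ records the logarithms of the
marginal exponent measure densities at one common point. A change of sign
about this point reduces the inequality and its equality case to
$\cosh t\ge1$. No information theory or determinantal inequality is needed.
The same argument, translated to the origin, gives their second criterion,
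for the invariant $\sigma^2$.
\end{abstract}
\maketitle

\section{Introduction}

A flood at one gauge of a river network may tell us about a distant gauge
only through the water levels in between. Statements of this kind make models
for joint extremes sparse and interpretable. For multivariate Pareto
distributions, the limit laws of threshold exceedances \citep{RT2006}, they
are expressed by the \emph{extremal conditional independence} $\perp_e$ of
\citet{EH2020}. In the H\"usler--Reiss family \citep{HR1989} the distribution
of the vector $\Y$ is determined by a variogram matrix $\Gamma$, and one would
like to read such statements from this matrix.

\citet{DER2026} achieve this with the set function
\begin{equation}\label{eq:m}
\mHR(I):=-\frac12\log\det
\begin{pmatrix}-\Gamma_{I,I}/2&\ones\\-\ones^\top&0\end{pmatrix}.
\end{equation}
Their main result (Theorem~3.5 there, Theorem~\ref{thm:main} below) says that
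$\mHR$ is supermodular on nonempty disjoint triples $A,B,C$, and modular
precisely when $\Y_A\perp_e\Y_B\mid\Y_C$. Their proof uses the Gaussian form
of the conditional densities, Schur complement identities for determinants,
and the formula for Gaussian multiinformation. The inequality and its equality
case are then supplied by a general theorem on multiinformation
\citep[Corollary~2.2]{Stu2005}. One could substitute Fischer's determinantal
inequality and its equality case for that theorem, but the decisive step would
still be quoted. The same conditional Gaussian densities underlie the later
rank criterion of \citet[Theorem~3.2]{ACGR2026}.

The contribution of this paper is a direct proof that needs none of these
tools. Extremal conditional independence means that a certain ratio $\rho$ of
four marginal densities equals one. We find a point $\z$ at which $\log\rho$
is the difference between the two sides of the supermodular inequality, and at
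which $\rho$ is also the mean of a hyperbolic cosine. This gives the inequality
and both directions of the equivalence together. The only fact about the model
that enters is its stability under marginalization, which the earlier
arguments also use and whose short proof we recall.

Two ideas are borrowed. Changing the sign of one block of variables in a
Gaussian integral and averaging is a classical way to prove Fischer's
inequality; see \citet[Chapter~2]{BB1961}. Identity \eqref{eq:four} below is
an odds ratio factorization, as used by \citet{Chen2007} and \citet{Osi2009}.
What we add is the reading of $\mHR$ as a log-density at $\z$. It lets the
change of sign act on the very equation that defines $\perp_e$, so that no
translation between determinants and independence remains to be done.

\citet[Theorem~4.4]{DER2026} give a second criterion, for an invariant
$\sigma^2$ under positivity constraints, which builds on results for weighted
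graphs in \citet[Chapter~6]{Dev2022}. We recover it by evaluating $\rho$ at
the origin.

\subsection*{Outline}
Section~\ref{sec:prelim} recalls the model. Section~\ref{sec:main} proves the
main theorem, and Section~\ref{sec:sigma} treats the second criterion.

\subsection*{Notation}
Let $[d]=\{1,\dots,d\}$. For subsets of $[d]$, juxtaposition means union and
$\backslash I$ is the complement of $I$. We identify $\RR^I$ with the vectors
in $\RR^d$ that vanish outside $I$, and regard functions of $\y_I$ as functions
of $\y\in\RR^d$. The $k$th unit vector is $\e_k$ and the all-ones vector is
$\ones$. Inequalities and absolute values of vectors are entrywise.

\section{Preliminaries}\label{sec:prelim}

\subsection{Exponent measure densities and extremal conditional independence}
We work on the exponential scale. A multivariate Pareto vector $\Y$ with
exponent measure density $\lambda:\RR^d\to(0,\infty)$ has density proportional
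to $\lambda$ on $\mathcal L=\{\y:\max_i y_i>0\}$. Its marginal model on a
nonempty set $I\subseteq[d]$ has exponent measure density
\begin{equation}\label{eq:marg}
\lambda_I(\y):=\int_{\RR^{\backslash I}}\lambda(\y+\x)\,d\x ,
\end{equation}
which depends only on $\y_I$. Here $\lambda_{[d]}=\lambda$.

\begin{defi}[{\citealp[Proposition~1]{EH2020}}]
For nonempty disjoint $A,B,C\subset[d]$, we write
$\Y_A\perp_e\Y_B\mid\Y_C$ if the ratio
\[
\rho(\y):=\frac{\lambda_{ABC}(\y)\,\lambda_C(\y)}
{\lambda_{AC}(\y)\,\lambda_{BC}(\y)}
\]
equals one whenever $\max_{i\in ABC}y_i>0$.
\end{defi}

\subsection{The H\"usler--Reiss family}
A \emph{variogram} is a symmetric $d\times d$ matrix $\Gamma$ with zero
diagonal such that $\x^\top\Gamma\x<0$ for all nonzero $\x\perp\ones$. For
nonempty $I\subseteq[d]$, we write the Cayley--Menger matrix and its inverse as
\[
\CM(\Gamma_{I,I}):=
\begin{pmatrix}-\Gamma_{I,I}/2&\ones\\\ones^\top&0\end{pmatrix},
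\qquad
\CM(\Gamma_{I,I})^{-1}=:
\begin{pmatrix}\Theta(I)&\p(I)\\\p(I)^\top&\sigma^2(I)\end{pmatrix},
\]
and we set
\[
Q_I(\y):=\begin{pmatrix}\y_I\\1\end{pmatrix}^{\!\top}
\CM(\Gamma_{I,I})^{-1}\begin{pmatrix}\y_I\\1\end{pmatrix}.
\]
We drop $I$ when $I=[d]$, and call $\Theta$ the \emph{precision matrix}.
By \eqref{eq:m}, $\mHR(I)=-\frac12\log(-\det\CM(\Gamma_{I,I}))$. The
\emph{H\"usler--Reiss distribution} with variogram $\Gamma$ is defined by
\[
\lambda(\y):=(2\pi)^{(1-d)/2}\,(-\det\CM(\Gamma))^{-1/2}\,e^{-Q(\y)/2}.
\]
Its marginal models are known to have the same form. We include the
verification, which also shows that the objects above are well defined.

\begin{lemma}[{\citealp[Example~7]{EH2020}}]\label{lem:marg}
For nonempty $I\subseteq[d]$,
\begin{equation}\label{eq:density}
\lambda_I(\y)=(2\pi)^{(1-|I|)/2}\exp\big(\mHR(I)-\tfrac12Q_I(\y)\big).
\end{equation}
Moreover, every proper principal submatrix of $\Theta$ is positive definite.
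\end{lemma}

\begin{proof}
Fix $k\in I$. For $i,j\ne k$ put
$\Sigma_{ij}=\frac12(\Gamma_{ik}+\Gamma_{jk}-\Gamma_{ij})$ and
$w_i=y_i-y_k+\frac12\Gamma_{ik}$. The matrix $\Sigma$ represents $-\Gamma/2$
in the basis $(\e_i-\e_k)_{i\neq k}$ of $\ones^\perp$, so it is positive
definite. From each row $i\in[d]\setminus k$ subtract row $k$, and add
$\Gamma_{ik}/2$ times the last row. Up to the order of the indices, this sends
$(\y,1)$ to $(\w,y_k,1)$ and, when also applied to the columns, sends
$\CM(\Gamma)$ to
$\Sigma\oplus\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.
Hence
\[
-\det\CM(\Gamma)=\det\Sigma,\qquad Q(\y)=\w^\top\Sigma^{-1}\w+2y_k .
\]
So $\lambda(\y)$ is $e^{-y_k}$ times the $N(\zero,\Sigma)$ density at $\w$.
The same computation for $\Gamma_{I,I}$ shows that the right side of
\eqref{eq:density} is $e^{-y_k}$ times the marginal of this normal density at
$\w_{I\setminus k}$, which proves \eqref{eq:density}. The formula for $Q$ also
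gives $\Theta_{\backslash k,\backslash k}=\Sigma^{-1}$, and $k$ can be any
index.
\end{proof}

\begin{ex}[Path on four vertices]\label{ex:path}
Let $d=4$ and $\Gamma_{ij}=|i-j|$. Multiplying by $\CM(\Gamma)$ confirms that
\[
\Theta=\begin{pmatrix}1&-1&0&0\\-1&2&-1&0\\0&-1&2&-1\\0&0&-1&1\end{pmatrix},
\qquad
\p=\frac12\begin{pmatrix}1\\0\\0\\1\end{pmatrix},
\qquad
\sigma^2=\frac34 .
\]
\end{ex}

\section{Extremal conditional independence via a change of sign}
\label{sec:main}

In this section we derive the main theorem from \eqref{eq:marg} and
\eqref{eq:density}.

\begin{thm}[{\citealp[Theorem~3.5]{DER2026}}]\label{thm:main}
Every H\"usler--Reiss vector $\Y$ satisfies
\[
\mHR(ABC)+\mHR(C)\ \ge\ \mHR(AC)+\mHR(BC)
\]
for all nonempty disjoint $A,B,C\subset[d]$. Equality holds if and only if
$\Y_A\perp_e\Y_B\mid\Y_C$.
\end{thm}

\begin{proof}
By \eqref{eq:density} we may replace $\Gamma$ by $\Gamma_{ABC,ABC}$, so let
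$ABC=[d]$. Since $\log\lambda$ is quadratic with Hessian $-\Theta$,
\begin{equation}\label{eq:four}
\lambda(\y)\,\lambda(\y+\va+\vb)
=\lambda(\y+\va)\,\lambda(\y+\vb)\,e^{-\va^\top\Theta\vb}.
\end{equation}
Integrate over $\va\in\RR^A$ and $\vb\in\RR^B$, and divide by
$\lambda_{AC}(\y)\lambda_{BC}(\y)$. By \eqref{eq:marg}, this gives
\begin{equation}\label{eq:mean}
\rho(\y)=\EE_\y\big[e^{-\U^\top\Theta\V}\big]
\qquad\text{for all }\y\in\RR^d,
\end{equation}
where under $\EE_\y$ the vectors $\U\in\RR^A$ and $\V\in\RR^B$ are
independent, with the positive probability densities
$\lambda(\y+\va)/\lambda_{BC}(\y)$ and $\lambda(\y+\vb)/\lambda_{AC}(\y)$.

Fix $k\in C$ and let $\z:=\ones-\frac12\Gamma\e_k$, which lies in $\mathcal L$
because $z_k=1$. For every $I\ni k$, the vector $(\z_I,1)$ is the sum of column
$k$ and the last column of $\CM(\Gamma_{I,I})$. The inverse matrix therefore
sends it to $(\e_k,1)$, and so
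\begin{equation}\label{eq:centre}
Q_I(\z+\x)=2+2x_k+\x_I^\top\Theta(I)\x_I .
\end{equation}
In particular $Q_I(\z)=2$ for each of the four sets $I$ in $\rho$, and
\eqref{eq:density} yields
\begin{equation}\label{eq:defect}
\log\rho(\z)=\mHR(ABC)+\mHR(C)-\mHR(AC)-\mHR(BC).
\end{equation}
As $k\notin A$, equation \eqref{eq:centre} also shows that
$\lambda(\z+\va)=\lambda(\z-\va)$ for $\va\in\RR^A$. At $\y=\z$ we may thus
replace $\U$ by $-\U$ in \eqref{eq:mean}. Averaging the two expressions gives
\begin{equation}\label{eq:cosh}
\rho(\z)=\EE_\z\big[\cosh(\U^\top\Theta\V)\big]\ \ge\ 1,
\end{equation}
which is the claimed inequality.

If equality holds, then $\va^\top\Theta\vb=0$ for almost all
$(\va,\vb)\in\RR^A\times\RR^B$. Hence $\rho\equiv1$ by \eqref{eq:mean}, and
$\Y_A\perp_e\Y_B\mid\Y_C$. Conversely, this relation gives $\rho(\z)=1$ by
definition.
\end{proof}

The last paragraph of the proof also establishes the following equivalences.
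Condition (iii) is the block form of the known pairwise criterion of
\citet{HES2025}.

\begin{cor}\label{cor:equiv}
For nonempty disjoint $A,B,C\subset[d]$ and any $k\in C$, the following are
equivalent:
\begin{enumerate}
\item[(i)] $\Y_A\perp_e\Y_B\mid\Y_C$,
\item[(ii)] $\rho=1$ at the single point $\ones-\frac12\Gamma\e_k$,
\item[(iii)] $\Theta(ABC)_{A,B}=0$,
\item[(iv)] $\rho=1$ on all of $\RR^d$.
\end{enumerate}
\end{cor}

\begin{ex}\label{ex:path2}
In Example~\ref{ex:path}, take $A=\{2\}$, $B=\{3\}$ and $C=\{1,4\}$. For
$I=1234,\,14,\,124,\,134$ the values of $-\det\CM(\Gamma_{I,I})$ are
$1,3,2,2$, so \eqref{eq:defect} gives $\rho(\z)=2/\sqrt3$. Under $\EE_\z$ the
variables $U_2$ and $V_3$ are independent $N(0,\frac12)$, and indeed
$\EE_\z[\cosh(U_2V_3)]=(1-\frac14)^{-1/2}=2/\sqrt3$. Thus
$Y_2\perp_e Y_3\mid\Y_{14}$ fails.
\end{ex}

\section{Modularity of \texorpdfstring{$\sigma^2$}{sigma squared} via
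translation}\label{sec:sigma}

In this section we move from $\z$ to the origin, where
$Q_I(\zero)=\sigma^2(I)$. A H\"usler--Reiss vector is called
$\mathrm{EMTP}_2$ if $\Theta_{ij}\le0$ for all $i\ne j$ \citep{REZ2023}.

\begin{thm}[{\citealp[Theorem~4.4]{DER2026}}]\label{thm:sigma}
Suppose that $\Y$ is an $\mathrm{EMTP}_2$ H\"usler--Reiss vector with
$\p\ge\zero$, and that $A,B,C\subset[d]$ are nonempty and disjoint. Then
\[
\delta:=\sigma^2(AC)+\sigma^2(BC)-\sigma^2(ABC)-\sigma^2(C)\ \ge\ 0 .
\]
If $\Y_A\perp_e\Y_B\mid\Y_C$, then $\delta=0$. The converse holds when
$\p>\zero$.
\end{thm}

\begin{proof}
The hypotheses are known to pass to marginals \citep{REZ2023,Dev2022}. Indeed,
when an index $l$ is deleted, block inversion gives
\[
\Theta(\backslash l)_{ij}
=\Theta_{ij}-\frac{\Theta_{il}\Theta_{lj}}{\Theta_{ll}}\le\Theta_{ij},
\qquad
p(\backslash l)_i=p_i-\frac{\Theta_{il}\,p_l}{\Theta_{ll}}\ge p_i .
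\]
So let $ABC=[d]$, and keep the notation of the proof of
Theorem~\ref{thm:main}. By \eqref{eq:density} and \eqref{eq:defect},
\[
\rho(\zero)=e^{\delta/2}\rho(\z).
\]
Extremal conditional independence therefore implies $\delta=0$, by
Corollary~\ref{cor:equiv}(iv).

By Lemma~\ref{lem:marg}, $Q$ has a unique minimizer $\al$ on $\RR^A$ and a
unique minimizer $\be$ on $\RR^B$. For $\va\in\RR^A$, both $\lambda(\al+\va)$
and $\lambda(\z+\va)$ are proportional to $e^{-\va^\top\Theta\va/2}$, and
likewise for $B$. The law of $(\U,\V)$ under $\EE_\zero$ is thus the law of
$(\U+\al,\V+\be)$ under $\EE_\z$. We insert this in \eqref{eq:mean} and average
over the change of sign $(\U,\V)\mapsto(-\U,-\V)$:
\[
\rho(\zero)=e^{-\al^\top\Theta\be}\,
\EE_\z\Big[e^{-\U^\top\Theta\V}
\cosh\big(\al^\top\Theta\V+\U^\top\Theta\be\big)\Big]
\ \ge\ e^{-\al^\top\Theta\be}\rho(\z).
\]
Hence
\begin{equation}\label{eq:delta}
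\delta\ \ge\ 2\sum_{i\in A,\ j\in B}(-\Theta_{ij})\,\alpha_i\beta_j .
\end{equation}

Since $Q(\x)=\x^\top\Theta\x+2\p^\top\x+\sigma^2$, the sign hypotheses give
$Q(-|\al|)\le Q(\al)$, so $\al\le\zero$ by uniqueness. Similarly
$\be\le\zero$, and \eqref{eq:delta} shows that $\delta\ge0$.

Finally, let $\p>\zero$. If $\alpha_i=0$ for some $i\in A$, then
$\frac12\partial_iQ(\al)=p_i+\sum_{j\ne i}\Theta_{ij}\alpha_j>0$, contradicting
minimality. So $\alpha_i<0$ for all $i\in A$, and similarly $\beta_j<0$ for all
$j\in B$. Now $\delta=0$ forces $\Theta_{A,B}=0$ by \eqref{eq:delta}, and
Corollary~\ref{cor:equiv} gives $\Y_A\perp_e\Y_B\mid\Y_C$.
\end{proof}

\citet{DER2026} assume $\p>\zero$ for the converse in their introduction and in
their proof, although their displayed theorem mentions only $\p\ge\zero$. The
running example shows that $\p\ge\zero$ is not enough.

\begin{ex}
The vector in Example~\ref{ex:path} is $\mathrm{EMTP}_2$ with $\p\ge\zero$.
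For every $I\supseteq\{1,4\}$, the matrix $\CM(\Gamma_{I,I})$ sends
$(\p_I,\frac34)$ to $(\zero,1)$, so $\sigma^2(I)=\frac34$. Hence $\delta=0$
for $A=\{2\}$, $B=\{3\}$ and $C=\{1,4\}$, whereas
$Y_2\perp_e Y_3\mid\Y_{14}$ fails by Example~\ref{ex:path2}.
\end{ex}

\end{document}
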